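\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\TREV}{\operatorname{TREV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmid}{\ell_{\mathrm{mid}}}
\newcommand{\lhigh}{\ell_{\mathrm{high}}}

\title{A Sharp Junta Theorem for Optimal Auctions and a Bulow--Klemperer Theorem for Many Small Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many items a near-optimal auction has to treat individually when $n$ additive bidders have independent regular values for $m$ items. We prove that the seller can single out $nK$ items and sell the others by second-price auctions without reserves, with the right to win them sold as one extra good. The best Bayesian truthful auction of this form earns a
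\[
 1-O(1/\log K)
\]
fraction of the optimal revenue, and this rate is tight for every $n$. Thus singling out $n\cdot2^{\Theta(1/\eps)}$ items is sufficient, and in the worst case necessary, for a $1-\eps$ fraction. For one bidder, we also show that learning a $(1-\eps)$-optimal mechanism for arbitrarily many independent regular items takes $2^{\Theta(1/\eps)}$ samples.

We then extend Huang's (2026) Bulow--Klemperer theorem for bundling from one original bidder to $n$ i.i.d.\ bidders, in markets with many small items. Suppose that no item is nearly deterministic and that the effective number of items is large enough, depending on $n$ and on the spread of the values. Then VCG with $n+1$ bidders, limited to $n$ winners, earns at least the optimal revenue from $n$ bidders.
\end{abstract}

\section{Introduction}

The optimal way to sell one item has been known since Myerson~\cite{Mye81}. With several items, the optimal auction can need infinitely many lotteries and is hard to compute, even for one additive bidder with independent values~\cite{DDT13,DDT14}. A large literature responds by showing that simple auctions earn a constant fraction of the optimal revenue~\cite{HN17,BILW20,Yao15,CDW16}.

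Huang~\cite{Hua26} recently proved two tight guarantees of this kind for one bidder and any number of independent regular items. A price for the grand bundle earns half the optimal revenue, and a second-price auction for the bundle with a second bidder earns all of it. The example in which bundling loses half the revenue has only two items. This suggests a structural question. Is the advantage of a complicated auction always due to a few items, and if so, how many?

For light-tailed values and a fixed number of bidders, the law of large numbers gives an answer. Once a few items are removed, the welfare from the rest is predictable, and the seller can extract it~\cite{Arm99,BB99,CH13}. Regular values may have infinite mean. Even a tiny item is then occasionally worth more than the rest of the market, and an optimal auction can exploit such events by tying items together.

A second question concerns competition. One extra bidder beats the optimal auction when there is one item~\cite{BK96} or one original bidder~\cite{Hua26}. With $n\ge2$ original bidders and many items, both auctions behind these results break down. Separate second-price auctions need $\Theta(n\log(2+m/n))$ extra bidders when $m\ge n$~\cite{FFR18,BW19}, and the grand-bundle auction needs a number exponential in $m$~\cite{BCF25}. Both \cite{BCF25} and \cite{Hua26} ask for a better format.

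We answer the first question with matching bounds. For the second, we show that one extra bidder suffices again in markets with many small items.

\subsection{Our Results}

There are $n$ additive bidders and $m$ items, with values $V_{ij}$ drawn from a distribution $D$. Write $\REV(D)$ for the optimal revenue of a Bayesian incentive compatible (BIC) auction. We measure the size of item $j$ by $r_j:=\sup_t t\Pr[\max_iV_{ij}\ge t]$, its revenue at the best posted price.

\paragraph{A Junta Theorem.}
Fix a set $J$ of \emph{head} items. In a \emph{ticket auction}, every item outside $J$ is sold by a second-price auction without a reserve, but a bidder can receive these items only if she holds a ticket. The tickets are sold together with the head items, so each bidder faces a screening problem with $|J|+1$ goods. With one bidder, the ticket is the bundle of all items outside $J$. Write $\TREV_J(D)$ for the optimal revenue of a BIC ticket auction. Section~\ref{sec:prelim} gives the formal definition.

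\begin{theorem}[Junta theorem]\label{thm:junta}
There is a universal constant $C$ with the following property. Let all values $V_{ij}$ be independent and regular, let $K\ge2$ be an integer, and let $J$ consist of the $nK$ items with the largest $r_j$ (all items if $m\le nK$). Then
\[
 \TREV_J(D)\ge\Bigl(1-\frac{C}{\log K}\Bigr)\REV(D).
\]
\end{theorem}

Neither the bidders nor the items need to be identically distributed. The proof also allows a bidder's values for the head items to be irregular and correlated with one another (Theorem~\ref{thm:general}). If no item is large, the head can be empty and the tickets can be sold at posted prices (Corollary~\ref{cor:fees}).

Both the linear dependence on $n$ and the logarithmic rate are optimal.

\begin{theorem}[A matching lower bound]\label{thm:lower}
There is a universal constant $c>0$ such that, for every $n\ge1$ and $K\ge2$, some distribution $D$ with independent regular values satisfies
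\[
 \TREV_J(D)\le\Bigl(1-\frac{c}{\log K}\Bigr)\REV(D)\qquad\text{for every $J$ with $|J|\le nK$.}
\]
\end{theorem}

\paragraph{Sample Complexity.}
Consider one bidder. A learner sees independent samples of her value vector and outputs a truthful menu. Call the learner \emph{$\eps$-optimal} if, for every $m$ and every product $D$ of $m$ regular distributions, its expected revenue is at least $(1-\eps)\REV(D)$.

\begin{theorem}[Learning to sell regular items]\label{thm:samples}
For one bidder and $\eps\to0$, the least number of samples used by an $\eps$-optimal learner is $2^{\Theta(1/\eps)}$.
\end{theorem}

For a single regular item, the answer is $\widetilde\Theta(\eps^{-3})$~\cite{DRY15,HMR18}. Allowing many items therefore makes the amount of data needed exponential in $1/\eps$, although by \cite{Hua26} one extra bidder still replaces all of it.

\paragraph{Competition with Several Bidders.}
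The \emph{exclusion auction} for $n+1$ bidders is VCG restricted to allocations with at most $n$ winners. It drops the bidder who contributes least to welfare, gives each item to the highest remaining bidder, and charges Clarke payments. It is deterministic, dominant-strategy truthful, and prior-independent. For $m=1$ it is the auction of \cite{BK96}, and for $n=1$ it is the auction of \cite{Hua26}.

Let $v(z)$ be the value at upper quantile $z$. Call a distribution \emph{$\gamma$-spread} if $v(\gamma)\ge(1+\gamma)v(1-\gamma)$. Every distribution other than a point mass is $\gamma$-spread for some $\gamma>0$.

\begin{theorem}[One extra bidder for many small items]\label{thm:bk}
For every $n\ge1$ and $0<\gamma<1/2$, there is $m_0$ with the following property. Let the bidders be i.i.d., and let their item values be independent, regular, and $\gamma$-spread, with one-bidder monopoly revenues $\rho_j>0$. If
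\[
 \sum_j\rho_j^2\ge m_0\max_j\rho_j^2,
\]
then the exclusion auction with $n+1$ bidders earns at least the optimal BIC revenue from $n$ bidders.
\end{theorem}

For large $m$, the hypotheses cover i.i.d.\ equal-revenue items and i.i.d.\ uniform items, the instances behind the two lower bounds quoted above. Some assumption on the number of items is needed. For $m\le n$ the auction is ordinary VCG, which can need $\Omega(\sqrt{nm})$ extra bidders once $m\ge2$~\cite{DRWX24}. Regularity cannot be dropped either (Section~\ref{sec:bk}). Our proof does not give an explicit $m_0$.

\subsection{Our Techniques}

\paragraph{Setting up.}
Fix an auction and a bidder. Let $y$ be her values for the head items, $v$ her other values, $u(y,v)$ her interim utility, and $H(v)$ her value for a ticket. Following \cite{Hua26}, we study the residual $w:=H-u$.

The new auction draws an independent copy $v'$ of $v$. It offers the bidder the options that types $(\cdot,v')$ would have chosen, with the small items replaced by a ticket and the prices adjusted accordingly. Her best such option gives utility $H(v)-w(y,v')\ge w(y,v)-w(y,v')$. After a small discount, she therefore walks away only if $w$ fluctuates by more than the discount. The seller, meanwhile, recovers the value that the original auction left unallocated.

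\paragraph{A logarithmic gain.}
Huang bounds the mean fluctuation of $w$ by the unallocated value. This does not suffice here, because a small fluctuation can cost the seller an entire payment. We prove that fluctuations larger than the discount are rarer by a factor of order $\log K$.

The reason is that allocations are monotone. To withhold an item at a very high value, the auction must also withhold it at every lower value. For a small regular item there are about $\log K$ lower scales, each carrying at least a constant fraction of the expected value at the high scale. The recovered value then pays for all lost sales, with a discount of only $O(1/\log K)$.

\paragraph{Several bidders.}
We prove the one-bidder comparison for arbitrary production costs on the head items. Viewing these costs as Lagrange multipliers gives new menus that use the head items no more than the original auction did. All bidders can then be served together.

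\paragraph{One extra bidder.}
For bounded values, the exclusion auction earns the $n$-bidder welfare minus a multiple of the standard deviation of a bidder's surplus. Its leading term thus ties with that of the optimal auction, and the law of large numbers cannot decide the comparison. We show that $w$ is nearly constant in any auction that comes this close to the welfare. Since $H$ has a long lower tail, individual rationality then forces rents larger than any fixed multiple of the standard deviation.

\subsection{Related Work}

The closest structural result is due to Cai and Huang~\cite{CH13}. For a constant number of bidders with monotone hazard rates, they split off a constant number of items and extract the welfare of the rest. Tail bounds implied by regularity were used to analyze bundling in \cite{FFR18,BCF25}. We borrow the word junta from the analysis of Boolean functions~\cite{Fri98}.

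For one bidder with arbitrary independent values, Lin, Shi, and Xie~\cite{LSX26} obtain a $1-\eps$ fraction from $m$ single-item offers and a menu over $C_\eps$ groups of items. Their $C_\eps$ is a tower of exponentials, and their proof also simulates part of the bidder's type. They show that about $(1-\eps)m$ options can be necessary. Under regularity, Theorem~\ref{thm:junta} and the menu-size bound of \cite{BGN17} give $2^{2^{O(1/\eps)}}$ options for every $m$. For one bidder with values in $[0,T]$, Gonczarowski and Weinberg~\cite{GW21} learn to additive error $\eps$ from $\operatorname{poly}(m,T,1/\eps)$ samples. We apply their learner to the merged instance.

Second-price auctions with entry fees appear in \cite{Yao15,CDW16}, and fees based on interim surplus in \cite{DFL22}. Surrogate types are a standard way to preserve feasibility~\cite{HKM11}. Cai and Saxena~\cite{CS21} recover a $1-\eps$ fraction of the $n$-bidder revenue with $O_\eps(n)$ bidders. The exclusion auction resembles the supply-limiting auctions of \cite{RTY12}, with the limit placed on winners.

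\section{Preliminaries}\label{sec:prelim}

The value vectors $V_1,\dots,V_n\in\mathbb R_+^m$ are independent across bidders. All auctions are BIC and interim individually rational, and we assume $0<\REV(D)<\infty$. Logarithms are natural and primes on random variables denote independent copies. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and $\E[X;A]:=\E[X\one_A]$.

\paragraph{Menus.}
To one bidder, an auction is a menu of options $(x,p)$, where $x\in[0,1]^m$ is the interim allocation and $p$ is the interim payment. We may assume that the menu is closed, contains $(0,0)$, and has nonnegative prices. Every $v\in\mathbb R_+^m$ then has a favorite option $(x(v),p(v))$. We fix a measurable choice that agrees with the auction almost surely. Along coordinate $j$, the allocation $x_j$ is nondecreasing and the utility $u$ is its integral.

We use the following form of Myerson's payment formula.

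\begin{lemma}\label{lem:pay}
Let $x:[0,\infty)\to[0,1]$ be nondecreasing, and put $P(t):=tx(t)-\int_0^tx$. Then $P$ is nonnegative and nondecreasing. For every random $X\ge0$ and every $T\ge0$,
\[
 \E[P(X)-P(T);X>T]\le(1-x(T))\sup_{t\ge T}t\Pr[X>t].
\]
\end{lemma}
\begin{proof}
Write $x(t)=\int_0^1\one\{x(t)>\zeta\}\,d\zeta$. Each nonempty set $\{x>\zeta\}$ is a ray, and it contributes its endpoint $s_\zeta$ to $P(t)$ exactly when it contains $t$. Only $\zeta\ge x(T)$ contribute to $P(X)-P(T)$, and for these $s_\zeta\ge T$. Each contributes at most $s_\zeta\Pr[X\ge s_\zeta,X>T]$ in expectation, which is at most the supremum.
\end{proof}

For one bidder and independent value vectors $A,B$, we also use the marginal-mechanism bound~\cite{HN17}:
\begin{equation}\label{eq:marginal}
 \REV(A,B)\le\REV(A)+\E\sum_jB_j.
\end{equation}
The Efron--Stein inequality states that $\Var f(V)\le\sum_j\E\Var(f(V)\mid V_{-j})$ when the coordinates of $V$ are independent~\cite{BLM13}.

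\paragraph{Regularity.}
For $X\sim F$, put $q:=1-F$ and $v(z):=\sup\{t:\Pr[X\ge t]\ge z\}$. The variable is \emph{regular} if $zv(z)$ is concave on $(0,1)$. Then $v$ is continuous and $zv(z)/(1-z)$ is nondecreasing, so $tq(t)/(1-q(t))$ is nonincreasing where $0<q<1$. Variables with this last property are called \emph{quasi-regular}~\cite{FJ25}. Since $\log(F/q)$ is monotone, quasi-regularity is equivalent to $tF'(t)\ge F(t)q(t)$ almost everywhere, that is, to the inequality of measures
\begin{equation}\label{eq:density}
 F(t)q(t)\,dt\le t\,dF(t).
\end{equation}
It implies
\begin{equation}\label{eq:tail}
 s\,q(s)\ge(1-q(s))\,t\,q(t)\qquad(0<s\le t).
\end{equation}
If the monopoly revenue is $\rho>0$, then taking $s=\rho/3$ and the supremum over $t$ gives
\begin{equation}\label{eq:third}
 q(\rho/3)\ge3/4.
\end{equation}

\paragraph{Ticket Auctions.}
Let $I:=[m]\setminus J$, and let $\beta_{ij}:=\max_{k\ne i}V_{kj}$, with $\beta_{ij}:=0$ if $n=1$. Define
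\[
 h_{ij}(t):=\E(t-\beta_{ij})^+=\int_0^t\Pr[\beta_{ij}\le s]\,ds,
 \qquad H_i(v):=\sum_{j\in I}h_{ij}(v_j).
\]
A \emph{ticket auction with head $J$} satisfies three conditions.
\begin{enumerate}
\item Each item in $I$ is put in a second-price auction among all $n$ reports, with ties broken in a fixed order. The winner receives and pays for the item if she holds a ticket. Otherwise it stays unsold.
\item Whether a bidder holds a ticket does not depend on the other bidders' reports.
\item The tickets, the allocation of $J$, and all other payments depend on bidder $i$'s values for $I$ only through $H_i$.
\end{enumerate}
Truthful bids are optimal in the second-price auctions, so a ticket is worth $H_i$ to bidder $i$.

\section{A Logarithmic Gain in the Variation Bound}

This section strengthens the variation bound of \cite{Hua26} for large fluctuations. We first need measures of variation that are quadratic near zero and still combine across independent coordinates.

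\begin{lemma}\label{lem:tensor}
Let $V$ have independent coordinates, and obtain $V^{(j)}$ by replacing $V_j$ with $V_j'$. Fix $t>0$, and let $\psi(x)$ be either $1-e^{-x^2/t^2}$ or $\sqrt{t^2+x^2}-t$. Then every measurable real function $f$ satisfies
\[
 \E\psi\bigl(f(V')-f(V)\bigr)\le\sum_j\E\psi\bigl(f(V^{(j)})-f(V)\bigr).
\]
\end{lemma}
\begin{proof}
For $\psi(x)=1-\cos\xi x$, the claim is the sum of the Efron--Stein inequalities for $\cos\xi f$ and $\sin\xi f$. Averaging over a Gaussian $\xi$ proves it for $1-e^{-sx^2}$, for every $s>0$. Finally,
\[
 \sqrt{t^2+x^2}-t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sx^2})\,e^{-st^2}s^{-3/2}\,ds.\qedhere
\]
\end{proof}

In the next lemma, $z_j$ will be the probability that item $j$ is withheld, and $g_j$ will be negligible.

\begin{lemma}\label{lem:variation}
Let the $V_j$ be independent and regular. Choose levels $0<\theta_j<\sigma_j$ with $\Pr[V_j>\theta_j]\le1/2$ and $\log(\sigma_j/\theta_j)=L\ge4$. Suppose that
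\[
 f(v_{-j},t)-f(v_{-j},0)=g_j(t)+\int_{\sigma_j}^{t\vee\sigma_j}z_j,
\]
where $z_j:[0,\infty)\to[0,1]$ is nonincreasing, and both $g_j$ and $z_j$ may depend on $v_{-j}$. Put
\[
 \lmid:=\sum_j\E[V_jz_j(V_j);\theta_j<V_j\le\sigma_j],\qquad
 \lhigh:=\sum_j\E[V_jz_j(V_j);V_j>\sigma_j].
\]
Let $N\ge\sum_j\E g_j(V_j)^2$ and $\Delta>0$, and put $B:=32\lmid/L+4N/\Delta$. Then $X:=f(V')-f(V)$ satisfies
\[
 \Pr[X>t]\le B/t\quad(t\ge\Delta),\qquad \E[X;X>\Delta]\le\lhigh+2B.
\]
\end{lemma}
\begin{proof}
Fix $j$ and $v_{-j}$, and drop the index. Put
\[
 \delta:=z(\sigma),\qquad a:=\sup_{t\ge\sigma}tq(t),\qquad A:=\int_\sigma^{V\vee\sigma}z.
\]
By \eqref{eq:tail}, $q(s)\ge a/(2s)$ on $[\theta,\sigma]$. Since $z\ge\delta$ there,
\[
 \E[Vz(V);\theta<V\le\sigma]\ge\delta\Bigl(\int_\theta^\sigma q-\sigma q(\sigma)\Bigr)\ge\delta a\Bigl(\frac L2-1\Bigr)\ge\frac{\delta aL}4.
\]
This is the logarithmic gain. Averaging and summing gives $\sum_j\E[\delta_ja_j]\le4\lmid/L$.

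Next, $A\le\delta(V-\sigma)^+$ implies $\Pr[A>\lambda]\le\delta a/\lambda$. Also, with $P$ as in Lemma~\ref{lem:pay} for $x=1-z$, we have $A\le Vz(V)+P(V)-P(\sigma)$ when $V>\sigma$. Therefore
\[
 \E[A^2\wedge t^2]\le2\delta at,\qquad \E A\le\E[Vz(V);V>\sigma]+\delta a.
\]

Resampling the coordinate changes $f$ by $(A'-A)+(g(V')-g(V))$. For $\psi(x)=1-e^{-x^2/t^2}\le1\wedge x^2/t^2$, the expectation of $\psi$ at this change is at most $(4\E[A^2\wedge t^2]+4\E g(V)^2)/t^2$. Since $X$ is symmetric and $2(1-1/e)>1$, Lemma~\ref{lem:tensor} gives
\[
 \Pr[X>t]\le\E\psi(X)\le\frac{32\lmid}{Lt}+\frac{4N}{t^2}\le\frac Bt\qquad(t\ge\Delta).
\]

Now take $\psi(x)=\sqrt{\Delta^2+x^2}-\Delta$. This function is $1$-Lipschitz and lies between $(|x|-\Delta)^+$ and $x^2/(2\Delta)$. Its expectation at the same change is at most $2\E A+\E g(V)^2/\Delta$. Hence
\[
 \E(X-\Delta)^+\le\tfrac12\E\psi(X)\le\lhigh+\frac{4\lmid}L+\frac N{2\Delta}\le\lhigh+B.
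\]
Adding $\Delta\Pr[X>\Delta]\le B$ proves the second claim.
\end{proof}

\section{The Junta Theorem}

Write $R:=\REV(D)$. Posting separate prices shows that $\sum_jr_j\le R$. Theorem~\ref{thm:junta} is therefore a special case of the following result.

\begin{theorem}\label{thm:general}
Suppose that the values $V_{ij}$ for $j\in I$ are regular, independent of one another, and independent of the values for $J$. If $K\ge2$ and $r_j\le R/(nK)$ for all $j\in I$, then $\TREV_J(D)\ge(1-C/\log K)R$ for a universal constant $C$.
\end{theorem}

We assign each bidder a revenue target and show that the targets add up to nearly the original revenue. We then meet each target separately, and finally serve all bidders together.

\subsection{Revenue Targets}

Ignore items with $r_j=0$, and put
\[
 L:=\tfrac18\log K,\qquad\theta_j:=e^Lr_j,\qquad\sigma_j:=e^{2L}r_j,\qquad\eta:=320/L.
\]
We may assume $\eta\le1/2$, since otherwise the claim is trivial for large $C$. By independence, for $j\in I$ and $t\ge2r_j$,
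\begin{equation}\label{eq:sumtails}
 \sum_i\Pr[V_{ij}>t]\le-\log(1-r_j/t)\le2r_j/t.
\end{equation}

Fix an auction with revenue $R_0$. Consider bidder $i$, and drop her index when no confusion can arise. Write her type as $(y,v)$, with $y$ for $J$ and $v$ for $I$.

Let $s(v)$ be her expected second-price payments when she holds a ticket. This function is nondecreasing, and $\sum_i\E s_i\le R$. Let $\bar H$ be a median of $H$. Selling each ticket at its median is a BIC auction, so $\sum_i\bar H_i\le2R$. Her discount will be
\[
 \Delta:=\eta\,(\bar H+\E s+R/n),\qquad\text{so that}\qquad\sum_i\Delta_i\le4\eta R.
\]
With $x_j=x_j(y,v)$ and all sums over $j\in I$, define
\begin{align*}
 \ell(y,v)&:=\sum_jv_j(1-x_j)\one\{v_j>\theta_j\},\\
 b(y,v)&:=H(v)-\sum_jv_jx_j-\ell(y,v),\\
 N(y,v)&:=\sum_j\Bigl(\sigma_jh_j(v_j\wedge\sigma_j)+2\sigma_j^2x_j+2r_j^2\log^2\bigl(1\vee v_j/\sigma_j\bigr)\Bigr).
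\end{align*}
Her target is
\[
 T:=(1-\eta)\E[p+b+s]-\Delta-\frac{20\,\E N}{\eta\Delta}.
\]

\begin{lemma}\label{lem:targets}
The functions $|b|$ and $N$ have integrable upper bounds that do not depend on the menu, and $\sum_iT_i\ge(1-\eta)R_0-O(R/\log K)$.
\end{lemma}
\begin{proof}
Fix an item and drop its index. Using $\Pr[\beta_i>t]\le r/t$ and \eqref{eq:sumtails},
\[
 \sum_i\E[V_i\wedge\beta_i;V_i>\theta]\le\frac{2r}\theta\,r(1+L)+\int_\theta^\infty\frac{2r^2}{t^2}\,dt=2r(2+L)e^{-L}.
\]
The item's term in $b$ is at most $\theta$ in absolute value if $v\le\theta$, and equals $-\E[v\wedge\beta]$ otherwise. So it has an integrable bound.

Let $X_i$ be the ex-post allocation of the item. Its contribution to $\sum_i\E[b_i+s_i]$ is the expectation of
\[
 \max_iV_i-\sum_{i:V_i>\theta}V_i-\sum_{i:V_i\le\theta}V_iX_i\ \ge\ -\sum_{i:V_i>\theta}V_i\wedge\beta_i.
\]
Indeed, the left side is nonnegative if no value exceeds $\theta$. Otherwise the highest value cancels, and the last sum on the left is at most the second-highest value. Thus $\sum_i\E[b_i+s_i]\ge-2R(2+L)e^{-L}$.

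For $N$, we have $\sum_i\E h_i(V_i\wedge\sigma)\le\sigma$ and $\sum_i\E x_i\le1$. By \eqref{eq:sumtails}, $\sum_i\E\log^2(1\vee V_i/\sigma)\le4r/\sigma$. Hence
\[
 \sum_i\E N_i\le4\sum_j\sigma_j^2=4\sqrt K\sum_jr_j^2\le\frac{4R^2}{n\sqrt K}.
\]
Since $\Delta_i\ge\eta R/n$, we obtain
\[
 \sum_iT_i\ge(1-\eta)R_0-R\Bigl(2(2+L)e^{-L}+4\eta+\frac{80}{\eta^2\sqrt K}\Bigr).\qedhere
\]
\end{proof}

\subsection{One Bidder with Production Costs}

Fix $0<\delta<1$, and partition $[0,1]^J$ into finitely many boxes of side at most $\delta/n$. Let $\mu(c)$ be the probability that the bidder's interim allocation of $J$ lies in box $c$. Keep only the boxes with $\mu(c)>0$.

A \emph{head outcome} $o$ is either empty or a pair $(c,a)$ with $a$ in the closure of $c$. Its value is $y\cdot o:=y\cdot a$, or zero if it is empty. Label each option of the bidder's menu by its box, delete the options in other boxes, and take the closure. Keep an outside option with the empty outcome. This changes her choice with probability zero.

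An \emph{offer} is a random menu whose entries consist of a ticket, a lottery over head outcomes, and a real price. The bidder may also decline. The offer specifies a favorite choice for each pair $(y,H(v))$. Its \emph{revenue} is the expected price paid plus the expected second-price payments of ticket holders. Its \emph{usage} is the vector of probabilities with which the realized head outcome carries each label $c$.

\begin{lemma}\label{lem:offer}
For every cost vector $\kappa\ge0$ on the boxes,
\[
 \sup_{\text{offers}}\ (\text{revenue}-\kappa\cdot\text{usage})\ \ge\ T-\kappa\cdot\mu.
\]
\end{lemma}
\begin{proof}
Write $\kappa(o)$ for the cost of a head outcome, which is zero for the empty one. As in \cite{Hua26}, first add to the menu an option giving all of $I$, and nothing else, at a large price $M$. Then $\ell(y,v)\le M+\sum_jy_j$. Types keep their original choices when these remain optimal. We work with this menu and let $M\to\infty$ at the end.

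\emph{The offer.} Let $V$ be the bidder's values for $I$, and let $o(y,v)$ be the head outcome chosen by type $(y,v)$. Draw an independent copy $V'$. For every report $\hat y$ and head outcome $\hat o$, include an entry with a ticket and the following terms:
\begin{itemize}
\item the head outcome is $o(\hat y,V')$ with probability $1-\eta$ and $\hat o$ with probability $\eta$;
\item the price is $(1-\eta)\,(p+b+\ell)(\hat y,V')+\eta\kappa(\hat o)-\Delta$.
\end{itemize}
Thus, with probability $\eta$, the bidder buys any head outcome at cost. This gives a large surplus to the types whose refusal would be expensive.

Fix $y$. All expectations below are conditional on it. Put
\[
 w(v):=H(v)-u(y,v),\qquad Y:=\max_o\{y\cdot o-\kappa(o)\}\ge0,\qquad Z:=Y+H(V).
\]
Since $b+\ell=H-\sum_jv_jx_j$, truthfulness of the menu makes $\hat y=y$ optimal. The bidder's best entry has utility $(1-\eta)(H(V)-w(V'))+\eta Z+\Delta$. She declines on the event $\mathcal D$ that this is negative. Put $X:=w(V')-w(V)$. Because $w\le H$, on $\mathcal D$ we have
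\begin{equation}\label{eq:decline}
 X\ge w(V')-H(V)>\eta Z+\Delta.
\end{equation}
If she accepts, revenue minus cost is $(1-\eta)\Pi-\Delta+s(V)$, where
\[
 \Pi:=(p+b+\ell)(y,V')-\kappa(o(y,V'))=y\cdot o(y,V')-\kappa(o(y,V'))+w(V')\le Z+X.
\]

\emph{The variation of $w$.} Apply Lemma~\ref{lem:variation} to $w$, with $z_j=1-x_j$ and
\[
 g_j(t)=h_j(t\wedge\sigma_j)-\int_0^{t\wedge\sigma_j}x_j-\int_{\sigma_j}^{t\vee\sigma_j}\Pr[\beta_j>\tau]\,d\tau.
\]
The three terms are nonnegative and at most $\sigma_j$, $\sigma_jx_j(t)$, and $r_j\log(1\vee t/\sigma_j)$, respectively. So $\sum_j\E g_j(V_j)^2\le\E N$, and the lemma holds with $B=32\lmid/L+4\E N/\Delta$. Moreover, $\E\ell=\lmid+\lhigh<\infty$.

\emph{The cost of refusals.} We bound $\E[Z;\mathcal D]$ in two parts. If $H(V)\le\bar H$, then $Z\le(\eta Y+\Delta)/\eta$, and \eqref{eq:decline} requires $X>\eta Y+\Delta$. This part is at most $B/\eta$.

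If $H(V)>\bar H$, then \eqref{eq:decline} requires $w(V')>\bar H+\eta Z+\Delta$. Since $\Pr[w(V)\le\bar H]\ge1/2$, we have $\Pr[w(V')>\bar H+t]\le2B/t$ for $t\ge\Delta$. Conditioning on $V$ bounds this part by $2B/\eta$. Therefore
\[
 \E[\Pi;\mathcal D]\le\E[Z;\mathcal D]+\E[X;X>\Delta]\le\lhigh+4B/\eta.
\]
For fixed $V'$, the event $\mathcal D$ is decreasing in $V$, while $s$ is nondecreasing. Harris's inequality gives $\E[s;\mathcal D]\le\E s\cdot B/\Delta\le B/\eta$.

Expected revenue minus cost is thus at least
\[
 (1-\eta)\E[p-\kappa(o)+b+s]-\Delta+\frac{\lmid}2-\frac{5B}\eta
 =(1-\eta)\E[p-\kappa(o)+b+s]-\Delta-\frac{20\,\E N}{\eta\Delta},
\]
where the equality uses $\eta L=320$.

Now average over $y$ and let $M\to\infty$. Every type eventually keeps its original option. Fatou's lemma applies to $p$, and dominated convergence applies to $\kappa(o)$, $b$, and $N$. The supremum is therefore at least $T-(1-\eta)\kappa\cdot\mu$.
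\end{proof}

\subsection{Serving All Bidders}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We claim that each bidder has an offer with revenue greater than $T-\delta$ and usage less than $\mu$ in every box. The pairs (revenue, usage) form a convex set, since offers can be mixed. If the claim failed, a separating hyperplane would give $(\alpha,\kappa)\ge0$, not all zero, such that every offer satisfies
\[
 \alpha\cdot\text{revenue}-\kappa\cdot\text{usage}\le\alpha(T-\delta)-\kappa\cdot\mu.
\]
The offer with no entries rules out $\alpha=0$, and $\alpha>0$ contradicts Lemma~\ref{lem:offer}.

Draw these offers independently for the bidders, and realize their chosen head outcomes. Give empty outcomes random labels so that bidder $i$'s label has law exactly $\mu_i$. Draw a surrogate type for her from her own distribution, conditioned on its original interim allocation of $J$ lying in that box. The surrogates have joint law $D$.

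With probability $1-\delta$, allocate $J$ by running the original auction on the surrogates. Otherwise give all of $J$ to a uniformly random bidder. A bidder with outcome $(c,a)$ is assigned item $j$ with interim probability at least
\[
 (1-\delta)(a_j-\delta/n)+\delta/n\ge(1-\delta)a_j.
\]
Discard items at random to make this probability exactly $(1-\delta)a_j$, or zero for an empty outcome. Grant each purchased ticket with probability $1-\delta$, and multiply the offer prices by $1-\delta$.

Every bidder now faces her offer scaled by $1-\delta$. The result is a BIC, interim individually rational ticket auction with revenue at least $(1-\delta)\sum_i(T_i-\delta)$. Let $\delta\to0$ and $R_0\to R$, and apply Lemma~\ref{lem:targets}.
\end{proof}

When $J$ is empty, an offer is a random ticket price, and some fixed nonnegative price does at least as well.

\begin{corollary}\label{cor:fees}
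If all values are independent and regular and $r_j\le\REV(D)/(nK)$ for every item, where $K\ge2$, then second-price auctions with posted ticket prices earn a $1-O(1/\log K)$ fraction of $\REV(D)$. For $m\ge2n$ identically distributed items, one can take $K=m/n$.
\end{corollary}

\section{Matching Lower Bounds}

We prove Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:samples} with one family of one-bidder instances. It has one large item and two kinds of small items. A seller who can tell the kinds apart ties only the riskier kind to the large item.

\subsection{The Instances}

Put $c:=1/200$. Fix $\phi>0$ such that $1/\phi$ is an integer and $7\sqrt\phi\le c^2/12$. Let $k$ be a large even integer, and put $m:=k/\phi$ and $Q:=m\log k$. Asymptotic notation refers to $k\to\infty$.

The large item has value $Y\ge Q$ with $\Pr[Y>t]=Q/t$. Each of the $m$ small items has tail $1/t$ for $t\ge1$, capped at $\sqrt k$ if the item is \emph{light} and at $k$ if it is \emph{heavy}. All these distributions are regular. A cap $T$ gives mean $1+\log T$ and second moment $2T-1$. Let $W$ be the sum of the means of the small items. By \eqref{eq:marginal}, $\REV\le Q+W\le3Q$.

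\begin{lemma}\label{lem:informed}
If at most $2k$ items are heavy, then $\REV\ge Q+W-7\sqrt\phi\,k-o(k)$.
\end{lemma}
\begin{proof}
Sell the light items together at $k^{0.9}$ below their mean. Their variance is $O(k^{3/2})$, so Chebyshev's inequality shows that this loses $o(k)$.

Let $Z$ be the total of the heavy items. Its mean is $\mu\le3\phi Q$ and its variance is at most $4k^2$. Put $\lambda:=k/\sqrt\phi$ and $\zeta:=k\sqrt\phi$. Then $\E(\mu+\lambda-Z)^+\le\lambda+\Var(Z)/(4\lambda)\le\lambda+\zeta$.

Sell $Y$ and the heavy items together at $Q+\mu+\lambda$. Given $Z$, this bundle sells with probability $Q/(Q+(\mu+\lambda-Z)^+)$. By Jensen's inequality, it earns at least
\[
 \frac{Q(Q+\mu+\lambda)}{Q+\lambda+\zeta}\ge Q+\mu-\zeta-\frac{\mu(\lambda+\zeta)}Q\ge Q+\mu-7\sqrt\phi\,k.\qedhere
\]
\end{proof}

The next lemma turns a choice between rent and unallocated value into lost revenue.

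\begin{lemma}\label{lem:dichotomy}
Consider a menu for $Y$ and a bounded vector $V$ independent of $Y$, with total $S$. Put $\ell(y):=\E\sum_jV_j(1-x_j(y,V))$. Suppose that, for every $y\ge Q$,
\begin{equation}\label{eq:dichotomy}
 \E u(y,V)\ge ck\qquad\text{or}\qquad\ell(y)\ge cQ.
\end{equation}
Then the menu earns at most $Q+\E S-c^2k/3$.
\end{lemma}
\begin{proof}
For fixed $v$, Lemma~\ref{lem:pay} with $T=Q$ gives $\E[Yx_Y-u(Y,v)]\le Q-u(Q,v)$. The revenue is therefore at most $Q+\E S-\E u(Q,V)-\E\ell(Y)$. We are done if $\E u(Q,V)\ge ck/2$. Otherwise $\E u(y,V)<ck$ for all $y\le Q+ck/2$, so $\ell(y)\ge cQ$ for these $y$. They have probability at least $ck/(3Q)$.
\end{proof}

We will also use a moment bound. If $S$ is a sum of independent variables in $[0,k]$ and $\Var S=s^2$, then $\E(S-\E S)^4\le3s^4+k^2s^2$. H\"older's inequality gives
\begin{equation}\label{eq:moment}
 \E|S-\E S|\ge\frac{s^2}{\sqrt{3s^2+k^2}}.
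\end{equation}

\subsection{The Number of Head Items}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k\ge4K^2$ sufficiently large, with $\log k=O(\log K)$, and make exactly $k$ items heavy. First let $n=1$, and let $J$ contain at most $2K$ small items. We may add the large item to $J$.

Let $S$ be the value of the ticket. Then $\E S\ge Q/2$ and $\Var S=(2+o(1))k^2$. By \eqref{eq:moment}, $\E(S-\E S)^+=\E(\E S-S)^+\ge k/3$. Cauchy--Schwarz gives $\Pr[S\le\E S]\ge1/19$, and Chebyshev gives $\Pr[S<Q/4]=o(1)$. Hence $\E[S;S\le\E S]\ge Q/80$.

Consider any menu for the two goods $Y$ and $S$. If type $(y,\E S)$ gets the ticket with probability at least $1/2$, then $\E u(y,S)\ge k/6$. Otherwise monotonicity gives $\ell(y)\ge Q/160$. So \eqref{eq:dichotomy} holds.

Applying \eqref{eq:marginal} to the small items in $J$, we get $\TREV_J\le Q+W-c^2k/3$. By Lemma~\ref{lem:informed}, the loss is at least $c^2k/5=\Omega(\REV/\log K)$.

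For $n$ bidders, give each bidder her own copy of the items and value zero for all other items. If $|J|\le nK$, then at least half the bidders have at most $2K$ of their items in $J$. The loss above applies to each of their interim menus.
\end{proof}

\subsection{The Number of Samples}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:samples}]
Make each small item heavy independently with probability $\phi$, and give the learner at most $\sqrt k/4$ samples. Call an item \emph{hidden} if all its samples are below $\sqrt k$. The two distributions agree in that range, so a hidden item is still heavy with posterior probability $\phi$. Except with probability $e^{-\Omega(k)}$, at least $m/2$ items are hidden and at most $2k$ items are heavy.

Given the samples, a fresh value vector has independent coordinates. Let $V$ consist of $m/2$ hidden coordinates, with total $S$. Then $\Var S=(1+o(1))k^2$. We verify \eqref{eq:dichotomy} for every menu for $(Y,V)$.

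Fix $y$ and put $w:=S-u(y,V)$. Along coordinate $j$, the derivative of $w$ is the nonincreasing function $z=1-x_j$. With $\delta:=z(\sqrt k)$, we have $\int_0^{V_j}z\le(V_j\wedge\sqrt k)+\delta V_j$. Hence
\[
 \E\Bigl(\int_0^{V_j}z\Bigr)^2\le8\sqrt k+4\delta\phi k,
 \qquad\text{while}\qquad
 \E[V_jz(V_j)]\ge\delta\,\E[V_j;V_j<\sqrt k]=\frac{\delta\log k}2.
\]
Efron--Stein gives $\Var w\le o(k^2)+8\phi k\,\ell(y)/\log k$. If $\ell(y)<cQ$, then $\Var w\le(1/25+o(1))k^2$. Since $u\ge0$, the bound \eqref{eq:moment} then yields
\[
 2\E u\ge\E|u-\E u|\ge\E|S-\E S|-\sqrt{\Var w}\ge(1/2-1/5-o(1))k.
\]
This proves \eqref{eq:dichotomy}.

Apply \eqref{eq:marginal} to the remaining small items and average over the samples. The learner earns at most $Q+\E W-c^2k/3+o(k)$. By Lemma~\ref{lem:informed}, its expected loss on some instance is at least $c^2k/5=\Omega(\REV/\log k)$. Choosing $\log k$ to be a small constant times $1/\eps$ completes the proof.
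\end{proof}

\section{Learning from Samples}

For one bidder, Theorem~\ref{thm:general} reduces the instance to $2^{O(1/\eps)}$ goods. It remains to find the head items and to make the values bounded. One of the goods is a bundle and need not be regular. The argument of \cite[Lemmas 3.2 and 3.3]{Hua26} shows that it is quasi-regular.

\begin{lemma}\label{lem:closure}
A sum $S$ of independent quasi-regular variables $V_j$ is quasi-regular.
\end{lemma}
\begin{proof}
Put $G(X):=\frac12\E|X-X'|$. Let $g$ have a continuous, nonnegative, compactly supported derivative. Then $G(g(X))=\int g'Fq$, which is at most $\E[Xg'(X)]$ if $X$ satisfies \eqref{eq:density}. Resample one coordinate at a time and use the triangle inequality:
\[
 G(g(S))\le\sum_j\E\,G\bigl(g(S)\mid V_{-j}\bigr)\le\sum_j\E[V_jg'(S)]=\E[Sg'(S)].
\]
Since $g'$ is arbitrary, $S$ satisfies \eqref{eq:density}.
\end{proof}

To \emph{top up} a menu at level $T$ is to let the bidder buy additional probability of any good at price $T$ per unit. A type $v$ then optimally takes the option of $v\wedge T$ and tops up every good with $v_j\ge T$.

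\begin{lemma}\label{lem:cap}
Let $V$ consist of $d$ independent quasi-regular values, and let $0<\eps\le1/2$. If $T\ge(d/\eps)^2\REV(V)$, then $\REV(V\wedge T)\ge(1-5\eps)\REV(V)$.
\end{lemma}
\begin{proof}
Write $R:=\REV(V)$. Top up any menu, and compare the new payment of $V\wedge T$ with the old payment of $V$. Nothing is lost unless some value exceeds $T$. In that case let $j$ be the first largest coordinate, and put $U:=\sum_{k\ne j}V_k$. Since $\E[1\wedge V_k/T]\le2\sqrt{R/T}$,
\[
 \E[U;\max_jV_j>T]\le\sum_j\sum_{k\ne j}r_j\,\E[1\wedge V_k/T]\le2\eps R.
\]

Let $P$ be the function of Lemma~\ref{lem:pay} along coordinate $j$, so that $p(V)\le U+P(V_j)$. Some other value exceeds $T$ with probability at most $\eps^2$, independently of $V_j$. On this event, the terms $P(V_j)$ contribute at most $\eps^2\sum_jr_j\le\eps R$.

If only $V_j$ exceeds $T$, then $p(V)-p(V\wedge T)\le U+P(V_j)-P(T)$. By Lemma~\ref{lem:pay} and \eqref{eq:tail},
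\[
 \E[P(V_j)-P(T);V_j>T]\le(1-x_j(T))\,\frac{Tq_j(T)}{1-q_j(T)}.
\]
The top-up earns $(1-x_j(T))Tq_j(T)$ on this event. The differences sum to at most $2\eps R$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:samples}]
It suffices to lose an $O(\eps)$ fraction. Write $R:=\REV(D)$ and $K:=e^{C/\eps}$, with $C$ from Theorem~\ref{thm:general}.

Consider the median of an odd number $N\ge3$ of samples of a quasi-regular value with monopoly revenue $\rho>0$. By \eqref{eq:third} and Hoeffding's inequality, it exceeds $\rho/3$ except with probability $e^{-N/8}$. Counting pairs of samples shows that it exceeds $t$ with probability at most $4(\rho/t)^2$. Its mean is therefore at most $4\rho$.

Take $N=O(\log(K/\eps))$ samples, and let $J$ consist of the $\lceil12K/\eps\rceil$ items with the largest sample medians. With probability $1-O(\eps)$, the medians sum to at most $4R/\eps$, and each of the at most $K$ items with $r_j>R/K$ has median above $R/(3K)$. Then $J$ contains all these items, so $\TREV_J(D)\ge(1-\eps)R$.

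The grand bundle has monopoly revenue at least $R/2$~\cite[Theorem 1.1]{Hua26}, and it is quasi-regular by Lemma~\ref{lem:closure}. So six times its sample median is an estimate $\hat R$ that lies in $[R,24R/\eps]$ with probability $1-O(\eps)$.

Merge the items outside $J$, leaving $d\le|J|+1$ goods, and cap their values at $T:=(d/\eps)^2\hat R$. By Lemmas~\ref{lem:closure} and~\ref{lem:cap}, the optimal revenue is still $(1-O(\eps))R$.

We now apply \cite[Theorem 5]{GW21}. For one bidder with $d$ independent values in $[0,T]$, it learns an exactly truthful menu within an additive $\alpha$ of optimal, with probability $1-\eps$, from $\operatorname{poly}(d,T/\alpha,\log(1/\eps))$ samples. Use fresh samples and $\alpha:=\eps^2\hat R=O(\eps R)$. This takes $\operatorname{poly}(d/\eps)=2^{O(1/\eps)}$ samples. Topping up the learned menu at level $T$ earns at least as much on the uncapped values.
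\end{proof}

\section{One Extra Bidder for Many Small Items}\label{sec:bk}

We now prove Theorem~\ref{thm:bk}. With $n+1$ bidders, let $U_i:=\sum_j(V_{ij}-\beta_{ij})^+$. Removing bidder $i$ lowers the optimal welfare by $U_i$, so the exclusion auction drops a bidder with the smallest $U_i$. Adding up the Clarke payments shows that its revenue is
\begin{equation}\label{eq:exclusion}
 \sum_j(\text{second-highest value for }j)+n\min_iU_i.
\end{equation}
Suppose for a moment that the values are bounded. The first term in \eqref{eq:exclusion} is the optimal welfare minus $\sum_iU_i$. The expected revenue is therefore
\begin{equation}\label{eq:tie}
 (\text{expected optimal welfare of $n$ bidders})-n\bigl(\E U_1-\E\min_iU_i\bigr).
\end{equation}
For values uniform on $\{0,1\}$, the optimal auction extracts the whole welfare and beats \eqref{eq:tie} for every $m$. So the theorem is false without regularity.

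We use the logarithmic gain in the following form.

\begin{lemma}\label{lem:gain}
Let a regular value have tail $q$ and monopoly revenue $\rho$. If $2\rho\le\tau<1$ and $z\ge0$ is nonincreasing, then
\[
 \int_\tau^1z(t)\,t\,q(t)\,dt\le\frac9{\log(1/\tau)}\int_\tau^1z(t)q(t)\,dt.
\]
\end{lemma}
\begin{proof}
Put $s:=\sqrt\tau$, so $s\le1/\log(1/\tau)$. The range $t\le s$ contributes at most $s\int_\tau^1 zq$. By \eqref{eq:tail}, the range $t>s$ contributes at most $2z(s)sq(s)$, while $\int_\tau^szq\ge z(s)sq(s)\log(1/\tau)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bk}]
Suppose that the theorem fails for some $n$ and $\gamma$. Take a sequence of counterexamples with $\sum_j\rho_j^2/\max_j\rho_j^2\to\infty$. Below, $o(1)$ refers to this sequence and is uniform over items. Write $V$ for one bidder's value vector.

Rescale each instance so that the numbers $\omega_j:=\E(V_j\wedge1)^2$ sum to $1/4$. Then $\sum_jq_j(1)\le1/4$. By \eqref{eq:third}, $\rho_j^2\le12\omega_j$, so $\max_j\rho_j\to0$. Put $W:=\sum_j\E[\max_{i\le n}V_{ij}\wedge1]$.

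\paragraph{The Exclusion Auction.}
Capping all values at $1$ can only decrease \eqref{eq:exclusion}. After capping, $\Var U_i\le1/4$, so $\E U_1-\E\min_iU_i\le(n+1)/2$. By \eqref{eq:tie}, the exclusion auction earns at least $W-n(n+1)/2$. In each instance, fix an $n$-bidder auction that earns more.

\paragraph{Bounded Rents and Welfare Loss.}
Consider one bidder in this auction. If her largest value $V_j$ exceeds $1$, then $u(V)\ge u(V\wedge1)+\int_1^{V_j}x_j$. With $P$ as in Lemma~\ref{lem:pay} along coordinate $j$,
\[
 p(V)\le(V\wedge1)\cdot x(V)-u(V\wedge1)+\bigl(P(V_j)-P(1)\bigr)+\sum_{k\ne j}(V_k-1)^+.
\]
If no value exceeds $1$, the same holds without the last two terms. By \eqref{eq:tail}, $tq_j(t)\le2q_j(1)$ for $t\ge1$. The third term thus has expectation at most $2\sum_jq_j(1)\le1/2$, and the fourth at most $2(\sum_jq_j(1))^2\le1/8$.

Let $\Lambda:=W-\sum_i\E[(V_i\wedge1)\cdot x_i(V_i)]\ge0$ be the loss of capped welfare. Summing over the bidders gives
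\begin{equation}\label{eq:rents}
 \Lambda+\sum_i\E u_i(V_i\wedge1)\le A:=n+n(n+1)/2.
\end{equation}

\paragraph{The Residual Is Nearly Constant.}
Consider bidder $1$, with $I=[m]$, $n-1$ competitors, and $w:=H-u$. Let $V^\circ$ be $V$ conditioned on all its coordinates being at most $1$. This event has probability at least $3/4$, and the coordinates remain independent. We claim that
\begin{equation}\label{eq:constant}
 \Var w(V^\circ)\to0.
\end{equation}

Fix $0<\zeta<1/2$, an item $j$, and $v_{-j}$, and drop the index. Let $g$ be $w$ along this coordinate, so $g'=\Phi-x$ with $\Phi(t):=\Pr[\beta\le t]$. Let $\lambda(t)$ be the conditional loss of capped welfare on this item when the bidder's value is $t$, and put $\bar\lambda:=\E[\lambda(V);V\le1]$.

At least $a$ is lost if she does not get the item while $\beta\le t-a$, or if she gets it while $\beta>t+a$. Hence
\begin{equation}\label{eq:loss}
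 \lambda(t)\ge a\bigl(\Phi(t-a)-x(t)\bigr)\quad(t\le1),\qquad
 \lambda(t)\ge a\bigl(x(t)-\Phi(t+a)\bigr)\quad(t+a\le1).
\end{equation}

Put $\tau:=\rho/\zeta$ and $a:=\zeta^2\rho$, both of which tend to zero. For $t\le\tau$, \eqref{eq:loss} gives $|g'(t)|\le\Phi(t+a)-\Phi(t-a)+\lambda(t)/a$. By \eqref{eq:density},
\[
 \Var g(V\wedge\tau)\le\tau\int_0^\tau|g'|Fq\le\tau\Bigl(2a+\frac{\tau\bar\lambda}a\Bigr)=2\zeta\rho^2+o(1)\bar\lambda.
\]

For $\tau<t\le1$, we have $1-\Phi(t/2)\le2n\zeta$. Put $z(t):=(1-x(t)-2n\zeta)^+$. Then $|g'|\le z+2n\zeta$, and \eqref{eq:loss} with $t/2$ in place of $a$ gives $\lambda(t)\ge tz(t)/2$. So $\int_\tau^1zq\le4\bar\lambda$ by \eqref{eq:density}. Lemma~\ref{lem:gain} now gives
\[
 \E\bigl(g(V\wedge1)-g(V\wedge\tau)\bigr)^2\le8n^2\zeta^2\omega+4\int_\tau^1z(t)\,t\,q(t)\,dt\le8n^2\zeta^2\omega+o(1)\bar\lambda.
\]

Conditioning on $V\le1$ multiplies the variance by at most $4/3$. Thus $\Var g(V^\circ)\le O(n^2\zeta)\,\omega+o(1)\bar\lambda$. Averaged over $V^\circ_{-j}$ and summed over items, the numbers $\bar\lambda$ total at most $4\Lambda/3\le2A$. Efron--Stein gives $\Var w(V^\circ)\le O(n^2\zeta)+o(1)$. Since $\zeta$ is arbitrary, \eqref{eq:constant} follows.

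\paragraph{The Lower Tail of the Ticket Value.}
Put $X_j:=h_j(V_j^\circ)-\E h_j(V_j^\circ)$. We have $H=u+w$ and $u\ge0$, and \eqref{eq:rents} gives $\E u(V^\circ)\le2A$. So \eqref{eq:constant} implies
\begin{equation}\label{eq:shorttail}
 \Pr\Bigl[\sum_jX_j<-2A-1\Bigr]\to0.
\end{equation}
We show that regularity rules this out.

Fix a large $\kappa$. Note that $X_j\ge-o(1)$, $\E X_j^2=o(1)$, and $\sum_j\E X_j^2\le1/3$. Since $e^{-s}\le1-s+s^2$ for $s\ge-1$, the variables $\exp(-\kappa\sum_jX_j)$ are bounded in $L^2$. With \eqref{eq:shorttail}, this gives $\limsup\E\exp(-\kappa\sum_jX_j)\le e^{\kappa(2A+1)}$.

Put $\Psi(s):=\kappa s^2\wedge|s|$. Since $e^{-s}-1+s\ge(s^2\wedge|s|)/3$ for all real $s$, eventually $\log\E e^{-\kappa X_j}\ge\kappa\E\Psi(X_j)/4$ for every $j$. Also $\Psi(s-s')\le4\Psi(s)+4\Psi(s')$. Therefore
\begin{equation}\label{eq:psi}
 \limsup\sum_j\E\Psi(X_j-X_j')\le32(2A+1).
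\end{equation}

We bound each summand from below in two ways, dropping the index. First, regularity gives $v(1-\gamma)\ge\gamma\rho$, and the spread condition gives $h(v(\gamma))-h(v(1-\gamma))\ge\gamma^{n+1}\rho$. Eventually, then, $X-X'\ge\gamma^{n+1}\rho$ with probability at least $\gamma^2/2$.

Second, $h'\ge1/2$ above $2n\rho$, and $V^\circ\le2n\rho$ with probability at least $1/2$. So whenever $V^\circ=t\ge4n\rho$, we have $X-X'\ge t/4$ with probability at least $1/2$.

Combining these two facts with \eqref{eq:density} and $\kappa\rho=o(1)$, we obtain
\[
 \E\Psi(X-X')\ge c_1\Bigl(\kappa\rho^2+\int_{4n\rho}^1(\kappa t\wedge1)q(t)\,dt\Bigr)\ge c_2\int_0^1(\kappa t\wedge1)q(t)\,dt,
\]
where $c_1,c_2>0$ depend only on $n$ and $\gamma$. Lemma~\ref{lem:gain} with $z=1$ and $\tau=1/\kappa$ gives
\[
 \omega=2\int_0^1tq(t)\,dt\le\frac{18}{\log\kappa}\int_0^1(\kappa t\wedge1)q(t)\,dt.
\]
Since $\sum_j\omega_j=1/4$, the sum in \eqref{eq:psi} is eventually at least $c_2(\log\kappa)/72$. For large $\kappa$, this contradicts \eqref{eq:psi}.
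\end{proof}

\section{Conclusion and Discussion}

With independent regular values, a ticket auction needs $n\cdot2^{\Theta(1/\eps)}$ head items in the worst case to earn a $1-\eps$ fraction of the optimal revenue. For one bidder, the same exponential rate governs the number of samples. When the items are many, small, and not nearly deterministic, one extra bidder lets a prior-independent auction match the optimal revenue from $n$ i.i.d.\ bidders.

The constant in Theorem~\ref{thm:junta} is large, and we have not tried to optimize it. We leave open the growth of the threshold $m_0$ in Theorem~\ref{thm:bk}, and in particular whether it is polynomial in $n$ for light-tailed values. It is also open whether $n\cdot2^{O(1/\eps)}$ samples suffice for $n$ bidders.

\end{document}
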